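# Model Constraints Independent Subsamples for Softmax Regression: Nearly Sharp Rates in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately one weighted subsample of size $n$ can reproduce the softmax log-likelihood at all coefficient values, so that it serves every model constraint and penalty. Suppose there are $K+1$ categories, an intercept, and a fixed number $q\ge2$ of other covariates. We determine the worst-case error, relative to $\log(K+1)$ plus the size of the log-odds, up to a factor $\sqrt{\log n}$ and constants depending on $q$. The error grows like $K^{1/2}$ until $K=n^{(q-1)/(2q)}$, then like $K^{(q-1)/(2q+2)}$ until $K=n$, and then stays at $n^{-2/q}$. The upper bound holds for every dataset and needs no pilot estimator. It is attained by an ordinary weighted log-likelihood when $n$ exceeds a constant multiple of $K$. Otherwise the category totals are stored along with the subsample.

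## 1 Introduction

Softmax regression is the standard model for a response with several unordered categories, and subsampling makes it affordable on massive data. Its coefficients are identified only under a constraint. Yao et al. [2023] observed that the optimal subsampling probabilities of Yao and Wang [2019] change with that constraint. They removed the dependence by minimizing the asymptotic mean squared prediction error.

Their probabilities are still tuned to one point, the full data maximum likelihood estimator. A constraint that changes the fit, such as a submodel, a sign restriction or a penalty, calls for new probabilities. A subsample serves all such choices if it reproduces the whole log-likelihood. This paper aims to

- construct such a subsample for an arbitrary dataset, without a pilot estimator;
- find how its error depends on the subsample size and the number of categories;
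- prove that no subsample does substantially better in the worst case.

With $q\ge2$ covariates besides the intercept, the answer is

$$
r(n,K)=n^{-\frac12-\frac3{2q}}\min\Big\{K^{\frac12},\ (Kn^{1/q})^{\frac{q-1}{2q+2}},\ n^{\frac{q-1}{2q}}\Big\}. \tag{1}
$$

For the error defined in (2) below, Theorem 1 gives an upper bound of order $r(n,K)\sqrt{\log n}$, and Theorem 2 gives a lower bound of order $r(n,K)$. The constants depend on $q$. Unless $n$ exceeds a constant multiple of $K$, the upper bound uses the exact category totals. For $q=2$, the three regimes are as follows.

| Number of categories | $K\le n^{1/4}$ | $n^{1/4}\le K\le n$ | $K\ge n$ |
|---|---|---|---|
| $r(n,K)$ | $K^{1/2}n^{-5/4}$ | $K^{1/6}n^{-7/6}$ | $n^{-1}$ |

The closest earlier work falls into four groups.

- **Optimal subsampling.** Wang et al. [2018], Han et al. [2020] and Wang and Kim [2022] use independent draws and study the asymptotic variance at one parameter value.
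- **Coresets.** Munteanu et al. [2018] show that purely relative error is impossible for general logistic data, and obtain it under a complexity condition. Jambulapati et al. [2023] sparsify general sums of seminorms. For the seminorm version of our problem (Section 3), their theorem gives error $\sqrt{K/n}$ up to logarithms. The rate (1) is smaller by a factor of at least $n^{3/(2q)}$.
- **Two categories.** The case $K=1$ corresponds to approximating zonoids by zonotopes. There the rate $n^{-1/2-3/(2q)}$ is known without a logarithm [Bourgain et al., 1989, Matoušek, 1996, Siegel, 2023], and we do not improve it. Li et al. [2023] carry it to the hinge loss. These constructions control crossings by one hyperplane, whereas $K+1$ categories involve of order $K^2$ hyperplanes.
- **All convex functions.** The order $n^{-2/q}$ is known for integrating convex functions against Lebesgue measure [Katscher et al., 1996].

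To our knowledge, the sharp polynomial dependence on $K$, and in particular the middle regime, is new.

## 2 Softmax Regression

- The data are $\{x_i,y_i\}_{i=1}^N$. Here $x_i=(1,z_i^{\mathrm T})^{\mathrm T}\in\mathbb R^d$, $q=d-1\ge2$, and $y_i=(y_{i,0},\dots,y_{i,K})$ indicates the observed category, with $K\ge1$. The data are fixed and need not follow any model.
- For $\beta=(\beta_0,\dots,\beta_K)$, the probability vector $p_i(\beta)$ has entries proportional to $\exp(x_i^{\mathrm T}\beta_k)$.
- A weighted subsample of size $n$ is a vector $w\in[0,\infty)^N$ with at most $n$ nonzero entries. With the category totals $T_k=N^{-1}\sum_iy_{i,k}x_i$, put

$$
A_w(\beta)=\frac1N\sum_{i=1}^Nw_i\log\sum_{k=0}^Ke^{x_i^{\mathrm T}\beta_k},
\qquad
\ell_w(\beta)=\sum_{k=0}^KT_k^{\mathrm T}\beta_k-A_w(\beta).
$$

- The full data log-likelihood is $\ell=\ell_{\mathbf 1}$. Call $w$ *balanced* if $N^{-1}\sum_iw_iy_{i,k}x_i=T_k$ for all $k$. In that case $\ell_w$ is the ordinary weighted log-likelihood of the subsample.

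Write $\|b\|_X=N^{-1}\sum_i|x_i^{\mathrm T}b|$. The error of a subsample is

$$
\Delta(w)=\sup_\beta\frac{|\ell_w(\beta)-\ell(\beta)|}{R(\beta)},
\qquad
R(\beta)=\log(K+1)+\max_{k,l}\|\beta_k-\beta_l\|_X. \tag{2}
$$

The first term of $R$ is $|\ell(0)|$, and the second is the largest mean absolute log-odds. Thus $R$ depends neither on the identifiability constraint nor on the coordinates used for the covariates. The following standard comparison connects $\Delta$ to the criterion of Yao et al. [2023].

**Proposition 1.** *Let $\hat\beta_{\rm full}$ and $\hat\beta_{\rm sub}$ maximize $\ell-P$ and $\ell_w-P$ over a set $\mathcal C$, where $P$ is a real-valued penalty. Then*

$$
\mathcal L:=(\ell-P)(\hat\beta_{\rm full})-(\ell-P)(\hat\beta_{\rm sub})
\le\Delta(w)\{R(\hat\beta_{\rm full})+R(\hat\beta_{\rm sub})\}.
$$

*If $\mathcal C$ and $P$ are convex, the mean squared prediction error satisfies*

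$$
\frac1N\sum_{i=1}^N\|p_i(\hat\beta_{\rm sub})-p_i(\hat\beta_{\rm full})\|^2\le\mathcal L.
$$

The first inequality is tight within a factor of two when $\sum_iw_i=N$. To see this, take $\mathcal C=\{0,\beta\}$ and $P=\ell_w$. Both points maximize the subsample objective, and the worse one has $\mathcal L=|\ell_w(\beta)-\ell(\beta)|$. So $\Delta$ measures the cost of using one subsample for all constraints and penalties.

## 3 Optimal Subsampling under All Model Constraints

The construction has one tuning constant, an integer $\kappa\ge1$. The choice $\kappa=1$ suffices until Section 5. Throughout, $c,C,C_0,\dots$ are positive constants depending only on $d$ and $\kappa$.

- Let $Q=[-1,1]^q$. Let $\mathcal F_J$ consist of the maxima of at most $J$ affine functions, called *pieces*, whose coefficients all lie in $[-1,1]$. Put $\mathcal F=\bigcup_J\mathcal F_J$.
- Let $\omega_h(f)=\sup\{|f(t)-f(t')|:t,t'\in Q,\ \|t-t'\|\le h\}$.
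- Given points $t_1,\dots,t_M$, we identify a function with its vector of values at these points.
- Put $s_0=\binom{q+\kappa}{q}+1$ and $\alpha=1/(8s_0)$.

The first lemma finds many directions in which weights can move with little effect on any convex function.

**Lemma 1.** *Let $t_1,\dots,t_M\in Q$ with $M\ge2s_0$, and put $h=4\sqrt q/\lfloor\{M/(2s_0)\}^{1/q}\rfloor$. There is a matrix $0\preceq\Sigma\preceq I_M$ with $\operatorname{tr}\Sigma\ge4\alpha M$ that annihilates all polynomials of degree at most $\kappa$ and satisfies*

$$
(f-f')^{\mathrm T}\Sigma(f-f')\le CMh^2\,\omega_h(f-f')\qquad\text{for all }f,f'\in\mathcal F. \tag{3}
$$

The second lemma moves the weights in those directions until many vanish. It is a variant of the random walks of Bansal [2010] and Lovett and Meka [2015], and is related to the cube method of Deville and Tillé [2004].

**Lemma 2.** *Let $0\preceq\Sigma\preceq I_M$ have trace at least $4\alpha M$. Let $0<\mu_i\le\bar\mu$, and let $\mathcal H\subset\mathbb R^M$ be a subspace of codimension at most $\alpha M$. There is a symmetric random vector $\xi\in\mathcal H\cap\operatorname{range}(\Sigma)$, with $|\xi_i|\le\mu_i$, such that*

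1. *with probability at least $1/4$, $\xi_i=-\mu_i$ for at least $\alpha M/2$ indices;*
2. *for all $\phi\in\mathbb R^M$, $\ \mathbb Ee^{\phi^{\mathrm T}\xi}\le\exp(C\bar\mu^2\phi^{\mathrm T}\Sigma\phi)$ and $|\phi^{\mathrm T}\xi|\le CM\bar\mu(\phi^{\mathrm T}\Sigma\phi)^{1/2}$.*

To place arbitrary covariates in a cube, take an Auerbach basis $b_1,\dots,b_d$ for $\|\cdot\|_X$. This means that $\|b_j\|_X=1$ and $\max_j|a_j|\le\|\sum_ja_jb_j\|_X$ for all $a$. Put $u_i=(x_i^{\mathrm T}b_j)_{j\le d}$. If $\|\cdot\|_X$ is only a seminorm, use the quotient space and pad $u_i$ with zeros. Then $u_i\ne0$, and

$$
\frac1N\sum_i\|u_i\|_\infty\le d,
\qquad
\text{each }b\text{ has an }a\text{ with }\|a\|_\infty\le\|b\|_X\text{ and }x_i^{\mathrm T}b=u_i^{\mathrm T}a\text{ for all }i. \tag{4}
$$

---

**Algorithm 1** Constraint Independent Subsampling

**Initialization:** Give observation $i$ the mass $\mu_i=\|u_i\|_\infty/N$. Assign $v_i=u_i/\|u_i\|_\infty$ to a facet of $[-1,1]^d$ containing it, and let $t_i\in Q$ be its free coordinates on that facet.

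**Reduction:** While the number $m$ of positive masses exceeds $n$, perform the following round.

1. Choose $M\ge m/(4d)$ observations on one facet with $0<\mu_i\le\bar\mu=2d/m$.
2. Obtain $\Sigma$ from Lemma 1.
3. Draw $\xi$ from Lemma 2 and add it to the chosen masses. The *response-free version* uses $\mathcal H=\mathbb R^M$. The *balanced version* uses $\mathcal H=\{\xi:\sum_i\xi_iy_{i,k}v_i=0\text{ for all }k\}$.

**Output:** Return $w_i=N\mu_i/\|u_i\|_\infty$.

---

Repeated reduction by moment-preserving moves on small groups follows Matoušek [1996] and Siegel [2023]. The choice of groups in Lemma 1, and the analysis, are different.

**Theorem 1.** *Let $q\ge2$. Use the response-free version of Algorithm 1 with $n\ge C_0$, or the balanced version with $n\ge C_0K$. For every dataset, the algorithm stops almost surely and returns a weighted subsample of size at most $n$ with $\mathbb Ew_i=1$ and*

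$$
\mathbb E\,\Delta(w)\le C\,r(n,K)\sqrt{\log n}.
$$

*The balanced version returns a balanced subsample.*

- The response-free version uses neither the responses nor $K$, so the same sampling design attains the bound for each $K$.
- The proof also covers seminorms of the form $\|x\|_*=\max_{k\le K}|b_k^{\mathrm T}x|$. One subsample reproduces $\sum_i\|x_i\|_*$ for all of them, with relative error at most $Cr(n,K)\sqrt{\log n}$.

The change of regime in (1) comes from the next lemma.

**Lemma 3.** *Let $q\ge2$, $f\in\mathcal F$ and $h,\eta>0$. There is a maximum $\bar f$ of at most $1+Ch\eta^{-(q+1)/2}$ pieces of $f$ such that $\omega_h(f-\bar f)\le\eta$.*

Uniform approximation to accuracy $\eta$ takes of order $\eta^{-q/2}$ pieces [Dudley, 1974]. By (3), only the variation of the error over distance $h$ matters, and Lemma 3 then reduces the count by the factor $h/\sqrt\eta$. Like Dudley's argument, Lemmas 1 and 3 rest on adding a point to its subgradient, which is the parametrization of Minty [1962].

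## 4 Lower Bound for Any Subsample

**Theorem 2.** *Let $q\ge2$ and $n,K\ge1$. There are $N\le Cn$ covariates $z_i\in[0,1]^q$ such that, for every $w\in\mathbb R^N$ with at most $n$ nonzero entries and every affine function $\Lambda$,*

$$
\sup_\beta\frac{|A_{\mathbf 1}(\beta)-A_w(\beta)-\Lambda(\beta)|}{R(\beta)}\ge c\,r(n,K).
$$

- The responses enter the log-likelihood only through a term linear in $\beta$. The bound therefore holds for any responses, both for the ordinary weighted log-likelihood and for the version with exact totals.
- The weights may be negative and may depend on the full data in any way. No choice of subsampling probabilities or pilot estimator avoids the bound.
- The theorem concerns the log-likelihood error. It does not assert a matching lower bound for the prediction error.

## 5 Practical Implementation

The optimal probabilities of Yao et al. [2023] give an asymptotic prediction error of order $1/n$. With bounded covariates and coefficients, Algorithm 1 does better if $\kappa$ is increased. The mechanism is the familiar polynomial approximation of the likelihood [Huggins et al., 2017]. We record it to show that the subsample of Theorem 1 also has this property.

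**Proposition 2.** *In Theorem 1, take $\kappa\ge q$ and suppose that $\max_i|x_i^{\mathrm T}b|\le L_0\|b\|_X$ for all $b$. Consider all convex penalties and all convex constraint sets on which $\max_{k,l}\|\beta_k-\beta_l\|_X\le B$, for which the maximizers exist. Then*

$$
\mathbb E\sup_{\mathcal C,P}\frac1N\sum_i\|p_i(\hat\beta_{\rm sub})-p_i(\hat\beta_{\rm full})\|^2
\le C'n^{1/2-(\kappa+1)/q},
$$

*where $C'$ depends only on $d,\kappa,B,L_0$. For $\kappa=2q$ this is $o(n^{-3/2})$.*

The matrix $\Sigma$ is found by a linear program of size polynomial in $M$ for fixed $d$ and $\kappa$, and the expected number of rounds is $O(\log N)$. An $\ell_1$ well-conditioned basis [Dasgupta et al., 2009] can replace the Auerbach basis at the cost of constants. The linear programs are large, so we do not claim a computational saving over the two-stage algorithm of Yao et al. [2023]. A fast implementation, and the removal of $\sqrt{\log n}$, remain open.

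## Appendix: Proofs

### A.1 Proof of Proposition 1

Optimality of $\hat\beta_{\rm sub}$ gives

$$
\mathcal L\le(\ell-\ell_w)(\hat\beta_{\rm full})-(\ell-\ell_w)(\hat\beta_{\rm sub}), \tag{5}
$$

which proves the first claim. In the convex case, optimality of $\hat\beta_{\rm full}$ gives

$$
\nabla\ell(\hat\beta_{\rm full})^{\mathrm T}(\hat\beta_{\rm sub}-\hat\beta_{\rm full})\le P(\hat\beta_{\rm sub})-P(\hat\beta_{\rm full}).
$$

Hence $\mathcal L$ is at least the Bregman divergence of $A_{\mathbf 1}$, which equals $N^{-1}\sum_i\mathrm{KL}\{p_i(\hat\beta_{\rm full})\,\|\,p_i(\hat\beta_{\rm sub})\}$. By Pinsker's inequality, $\mathrm{KL}(p\|p')\ge\frac12\|p-p'\|_1^2$. This is at least $\|p-p'\|^2$ because the entries of $p-p'$ sum to zero. ∎

### A.2 Proof of Lemma 1

Consider the index sets $S$ of size $s_0$ whose points have diameter at most $h$. For each, choose a unit vector $\nu_S$ supported on $S$ and orthogonal to the polynomials of degree at most $\kappa$. Define the polytopes

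$$
\Theta=\Big\{\theta\ge0:\ \sum_{S\ni i}\theta_S\le1\ \text{for all }i,\ \ \sum_S\theta_S\ge\frac M{2s_0}\Big\},
$$

$$
\mathcal G=\{(g_1,\dots,g_M)\in Q^M:\ (g_i-g_j)^{\mathrm T}(t_i-t_j)\ge0\ \text{for all }i,j\}.
$$

Put $B_S(g)=\sum_{\{i,j\}\subset S}(g_i-g_j)^{\mathrm T}(t_i-t_j)$, which is linear in $g$.

Fix $g\in\mathcal G$. Divide $[-2,2]^q$ into at most $M/(2s_0)$ cubes of diameter $h$. Within each cube, form as many disjoint groups of $s_0$ points $t_i+g_i$ as possible. At most $M/2$ indices are left over. For $i,j$ in one group,

$$
\|t_i-t_j\|^2+\|g_i-g_j\|^2+2(g_i-g_j)^{\mathrm T}(t_i-t_j)\le h^2,
$$

and all three terms are nonnegative. So each group is one of the sets $S$, and $B_S(g)\le s_0^2h^2$. The indicator $\theta$ of these groups lies in $\Theta$ and satisfies

$$
\sum_S\theta_SB_S(g)\le s_0Mh^2. \tag{6}
$$

The left side is bilinear in $(\theta,g)$. By the minimax theorem, a single $\theta\in\Theta$ satisfies (6) for all $g\in\mathcal G$.

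Put $\Sigma=\sum_S\theta_S\nu_S\nu_S^{\mathrm T}$. It has the required trace and annihilates the polynomials. Since $(\nu_S^{\mathrm T}\phi)^2\le\sum_{i\in S}\phi_i^2$, we also have $\Sigma\preceq I$.

For $f\in\mathcal F$, let $g_i$ be the slope of a piece active at $t_i$. Then

$$
0\le f(t_j)-f(t_i)-g_i^{\mathrm T}(t_j-t_i)\le(g_j-g_i)^{\mathrm T}(t_j-t_i).
$$

Thus $g\in\mathcal G$. Because $\nu_S$ annihilates affine functions, $|\nu_S^{\mathrm T}f|\le B_S(g)$. Because it annihilates constants, $|\nu_S^{\mathrm T}(f-f')|\le\sqrt{s_0}\,\omega_h(f-f')$. Therefore

$$
(f-f')^{\mathrm T}\Sigma(f-f')\le\sqrt{s_0}\,\omega_h(f-f')\sum_S\theta_S\big(|\nu_S^{\mathrm T}f|+|\nu_S^{\mathrm T}f'|\big),
$$

and (6) gives (3). ∎

### A.3 Proof of Lemma 2

Rescale so that $\bar\mu=1$. Start from $\xi=0$ and take $T=\lceil4M/\alpha\rceil$ steps. Let $F=\{i:|\xi_i|=\mu_i\}$ be the current set of frozen coordinates. If $|F|\ge\alpha M$, the step does nothing.

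Otherwise, let $\Pi$ be the orthogonal projection onto the vectors $v$ for which $\Sigma^{1/2}v$ lies in $\mathcal H$ and vanishes on $F$. Draw a vector $\epsilon$ of independent signs, and put $u=M^{-1/2}\Sigma^{1/2}\Pi\epsilon$. Let $\gamma$ be the largest number in $[0,1]$ such that both $\xi\pm\gamma u$ lie in $\prod_i[-\mu_i,\mu_i]$. Move to $\xi+\gamma u$.

The number $\gamma$ is even in $\epsilon$, and reversing all signs reverses the path. So $\xi$ is symmetric.

The range of $\Pi$ has codimension at most $2\alpha M$. Hence $\|u\|\le1$ and $\mathbb E\|u\|^2=\operatorname{tr}(\Sigma\Pi)/M\ge2\alpha$. Consider $V=\|\xi\|^2+|F|\le2M$, and average its increment over $\pm\epsilon$. If $\gamma=1$, the average is at least $\|u\|^2$. If $\gamma<1$, one of the two moves freezes a new coordinate, so the average is at least $1/2\ge\|u\|^2/2$.

Each step with $|F|<\alpha M$ thus increases $V$ by at least $\alpha$ in conditional expectation. The probability of ending with $|F|<\alpha M$ is therefore at most $2M/(\alpha T)\le1/2$. Symmetry now gives claim 1.

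Conditionally on the past,

$$
\mathbb Ee^{\gamma\phi^{\mathrm T}u}=\mathbb E\cosh(\gamma\phi^{\mathrm T}u)\le\mathbb E\cosh(\phi^{\mathrm T}u)\le\exp\{\phi^{\mathrm T}\Sigma\phi/(2M)\}.
$$

Also $|\phi^{\mathrm T}u|\le(\phi^{\mathrm T}\Sigma\phi)^{1/2}$. Applying these bounds to all $T$ steps gives claim 2. ∎

### A.4 Proof of Lemma 3

Start with one piece as $\bar f$, and write $e=f-\bar f\ge0$. As long as there are $t,t'\in Q$ with $\|t-t'\|\le h$ and $e(t)-e(t')>\eta$, add to $\bar f$ a piece $\lambda$ of $f$ active at $t$. This piece is new, so the process ends. It remains to count the steps.

**Each step yields a segment of approximate subgradients.** Let $g$ be the slope of $\lambda$, and let $E=e(t)\in(\eta,2d]$ be the error before the step. Let $\lambda'$ be a piece of $\bar f$ active at $t'$, with slope $g'$. Then

$$
(\lambda-\lambda')(t)\ge e(t),\qquad(\lambda-\lambda')(t')\le e(t').
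$$

It follows that $\vartheta=\eta/(h\|g'-g\|)<1$. The affine function $\lambda+\vartheta(\lambda'-\lambda)$ lies below $f$ and has slope $g+\delta$, where $\|\delta\|=\eta/h$. At $t$ it falls short of $f$ by

$$
\vartheta(\lambda-\lambda')(t)\le\vartheta\{e(t')+h\|g'-g\|\}\le e(t')+\eta<E.
$$

Taking convex combinations with $\lambda$ gives

$$
f(x)\ge f(t)+(g+\tau\delta)^{\mathrm T}(x-t)-\tau E\qquad(x\in Q,\ 0\le\tau\le1). \tag{7}
$$

**Steps with comparable errors occupy disjoint sets.** Fix $T=2^j\eta$ with $j\ge0$, and consider the steps with $T<E\le2T$. To each attach

$$
U=\{t+g+\tau\delta+v:\ 0\le\tau\le1/6,\ \|v\|^2\le T/6\}.
$$

These sets lie in a ball of radius $C$, and each has volume at least $c(\eta/h)T^{(q-1)/2}$.

Suppose the sets of an earlier step 1 and a later step 2 meet, at parameters $\tau_1$ and $\tau_2$. Put $\pi_a=g_a+\tau_a\delta_a$ for $a=1,2$, and $x=t_2-t_1$. Then

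$$
(\pi_2-\pi_1)^{\mathrm T}x\le\tfrac14\|x+\pi_2-\pi_1\|^2\le T/6.
$$

The piece added at step 1 is present before step 2, so

$$
G:=f(t_2)-f(t_1)-g_1^{\mathrm T}x\ge E_2>T.
$$

Inequality (7) for step 2, evaluated at $t_1$, gives $f(t_2)-f(t_1)\le\pi_2^{\mathrm T}x+T/3$. Hence $G\le\tau_1\delta_1^{\mathrm T}x+T/2$. Inequality (7) for step 1, with $\tau=1$ and evaluated at $t_2$, gives $\delta_1^{\mathrm T}x\le G+2T$. Therefore $G\le(G+2T)/6+T/2$, that is, $G\le T$. This contradiction shows that the sets are disjoint.

There are thus at most $Ch\eta^{-1}(2^j\eta)^{-(q-1)/2}$ steps for each $j$. Since $q\ge2$, summing over $j$ proves the lemma. ∎

### A.5 Proof of Theorem 1

**Step 1: the algorithm is well defined.** Each $\xi$ annihilates the affine functions on its facet. So the total mass and $\sum_i\mu_iv_i$ are preserved. By (4), the total mass is at most $d$, and $\sum_iw_ix_i=\sum_ix_i$.

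At least $m/2$ positive masses are at most $2d/m$, and there are $2d$ facets. The required $M$ observations therefore exist. For large $C_0$ we have $M\ge2s_0$, and in the balanced version $(K+1)d\le\alpha M$. In that version the definition of $\mathcal H$ preserves the category totals.

With conditional probability at least $1/4$, a round removes at least $cm$ observations. Hence

$$
\mathbb E\,\#\{\text{rounds with }2^jn<m\le2^{j+1}n\}\le C\qquad(j\ge0). \tag{8}
$$

In particular, the algorithm stops almost surely. The masses form a bounded martingale, so $\mathbb Ew_i=1$.

**Step 2: the error of one round.** We claim that, conditionally on the past,

$$
\mathbb E\sup_{f\in\mathcal F_J}|\xi^{\mathrm T}f|\le Cr(m,J)\sqrt{\log m}. \tag{9}
$$

At most $m$ pieces are needed on $M\le m$ points, so assume $J\le m$. Round all coefficients to multiples of $m^{-2}$. Since $\|\xi\|_1\le d$, this changes $\xi^{\mathrm T}f$ by at most $Cm^{-2}\le Cr(m,J)$. There are at most $(3m^2)^{dk}$ rounded functions with at most $k$ pieces.

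With $h\asymp m^{-1/q}$ from Lemma 1, put

$$
\eta_*=\min\{h,(h/J)^{2/(q+1)}\},\qquad\eta_j=2^{-j}h,\qquad k_j=h\eta_j^{-(q+1)/2}\ge c.
$$

Let $L\ge0$ be the largest integer with $\eta_L\ge\eta_*$. For each rounded $f$, define a chain as follows. Let $f_0$ be one piece of $f$. For $1\le j\le L$, let $f_j$ be given by Lemma 3 with $\eta=\eta_j$. Let $f_{L+1}=f$.

Then $\xi^{\mathrm T}f_0=0$, and $\omega_h(f_{j+1}-f_j)\le C\eta_j$ for $0\le j\le L$. By (3) and Lemma 2, $\xi^{\mathrm T}(f_{j+1}-f_j)$ is sub-Gaussian with variance proxy $Ch^2\eta_j/m$. The logarithm of the number of pairs $(f_j,f_{j+1})$ is at most $Ck_{j+1}\log m$ for $j<L$, and at most $CJ\log m$ for $j=L$. The maximal inequality for finitely many sub-Gaussian variables bounds the expected supremum over rounded functions by

$$
Ch\sqrt{\frac{\log m}m}\Big\{\sum_{j=1}^L\sqrt{k_j\eta_j}+\sqrt{J\eta_L}\Big\}.
$$

The terms $k_j\eta_j$ increase geometrically, and $k_L\le J$ whenever $L\ge1$. The expression in braces is thus at most $C\sqrt{J\eta_*}$. Finally,

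$$
h\sqrt{J\eta_*/m}=m^{-1/2}h^{3/2}\min\{J^{1/2},(J/h)^{(q-1)/(2q+2)}\}\asymp r(m,J), \tag{10}
$$

which proves (9).

**Step 3: all rounds.** Define

$$
D_J(w)=\sup_{\|b_1\|_X,\dots,\|b_J\|_X\le1}\Big|\frac1N\sum_i(w_i-1)\max_kx_i^{\mathrm T}b_k\Big|.
$$

By (4) and homogeneity, $D_J(w)$ is at most the sum over rounds of the suprema in (9). Inspection of (1) shows that $m^{2/q}r(m,J)$ is nonincreasing in $m$. Hence (8) gives

$$
\mathbb ED_J(w)\le Cr(n,J)\sum_{j\ge0}2^{-2j/q}\sqrt{\log(2^{j+1}n)}\le Cr(n,J)\sqrt{\log n}.
$$

Taking $J=2K$ proves the remark on seminorms, since $\|b_k\|_X\le N^{-1}\sum_i\|x_i\|_*$.

**Step 4: from maxima to softmax.** Let $G_0,\dots,G_K$ be independent standard Gumbel variables, centered to have mean zero. Then $\log\sum_ke^{a_k}=\mathbb E\max_k(a_k+G_k)$. In particular, $\mathbb E\max_kG_k=\log(K+1)$. Since $\mathbb Ee^{-G_0}<2$, Jensen's inequality gives $\mathbb E\max_k(-G_k)\le2\log(K+1)$.

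Put $b_k=\beta_k-\beta_0+(G_k-G_0)(1,0,\dots,0)^{\mathrm T}$. Then $\mathbb E\max_k\|b_k\|_X\le3R(\beta)$. Because $\sum_i(w_i-1)x_i=0$,

$$
|A_w(\beta)-A_{\mathbf 1}(\beta)|=\Big|\mathbb E_G\frac1N\sum_i(w_i-1)\max_kx_i^{\mathrm T}b_k\Big|\le3R(\beta)D_{K+1}(w).
$$

The theorem follows from Step 3 and $r(n,K+1)\le\sqrt2\,r(n,K)$. ∎

### A.6 Proof of Theorem 2

Averaging Fourier transforms over rotations is a standard device in discrepancy theory [Beck and Chen, 1987]. The dependence on $K$ comes from placing many independently adjustable thin bumps on the creases of one convex function.

**Step 1: the data.** Choose $h$ with $1/h$ an integer such that $M=h^{-q}$ lies between $C_1n$ and $2^qC_1n$. The constant $C_1\ge2$ is fixed in Step 6. Let $\mathcal Z=\{h,2h,\dots,1\}^q$. For signs $\sigma\in\{\pm1\}^{\mathcal Z}$, let each $z\in\mathcal Z$ occur $2+\sigma_z$ times, so that $N\le3M$.

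Given $w$ and $\Lambda$, denote the supremum in the theorem by $\Delta$. Let $v_z$ be the total weight at $z$, and put $\zeta_z=2+\sigma_z-v_z$. Replace $\beta$ by $t\beta$ and let $t\to\infty$. This shows that, for affine functions $\lambda_0,\dots,\lambda_K$ bounded by a constant on $[0,1]^q$,

$$
\Big|\sum_z\zeta_z\max_k\lambda_k(z)-\Lambda_0(\lambda_0,\dots,\lambda_K)\Big|\le CM\Delta, \tag{11}
$$

where $\Lambda_0$ is linear. Write $\hat\zeta(\omega)=\sum_z\zeta_ze^{-\mathrm i\omega^{\mathrm T}z}$. Parseval's identity gives

$$
\int_{[-\pi/h,\pi/h]^q}|\hat\zeta|^2=(2\pi/h)^q\|\zeta\|^2. \tag{12}
$$

**Step 2: bounded $K$.** Take $\lambda_1(z)=\theta^{\mathrm T}z-\tau$ for a unit vector $\theta$, and set the other functions to zero. A second difference in $\tau$ with step $h'=h/\sqrt q$ removes $\Lambda_0$ from (11). So

$$
F_\theta(\tau)=\sum_z\zeta_z(h'-|\theta^{\mathrm T}z-\tau|)_+
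$$

is bounded in absolute value by $CM\Delta$, and its support lies in an interval of length $C$. The Fourier transform of $(h'-|\cdot|)_+$ is at least $ch^2$ at frequencies up to $\pi\sqrt q/h$. Plancherel's theorem, polar coordinates and (12) give

$$
(M\Delta)^2\ge c\iint F_\theta(\tau)^2\,d\tau\,d\theta
\ge ch^4\int_{\|\omega\|\le\pi\sqrt q/h}|\hat\zeta(\omega)|^2\|\omega\|^{1-q}d\omega
\ge ch^3\|\zeta\|^2.
$$

Since $\|\zeta\|^2\ge M-n\ge M/2$, we get $\Delta\ge cr(n,1)$ for every $\sigma$. This proves the theorem for $K\le K_0$, for any constant $K_0$. Assume from now on that $K>K_0$.

**Step 3: many disjoint bumps.** Put

$$
J=\min\{K/K_0,M\},\quad\eta=\min\{h,(h/J)^{2/(q+1)}\},\quad a=\eta/h,\quad s=(aJ)^{-1/(q-1)}.
$$

If $\eta=h$, then $a=1$ and $h\le s^2\le1$. Otherwise $s^2=\eta\ge h^2$. In both cases

$$
h\le s\le a\le1,\qquad\eta\le s^2,\qquad as^{q-1}=1/J.
$$

Let $P_s(u)=\max_{j\in\mathbb Z}(2jsu-j^2s^2)$. For $x\in\mathbb R^q$, define

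$$
f_0(x)=P_a(x_1-a/2)+\sum_{l=2}^qP_s(x_l),
\qquad
H(x)=a|x_1|+2s\sum_{l=2}^q(|x_l|-s/2)_+.
$$

The translates of $\mathcal B=[-a,a]\times[-s,s]^{q-1}$ by $\Gamma=2a\mathbb Z\times(2s\mathbb Z)^{q-1}$ tile $\mathbb R^q$. Exactly two pieces of $f_0$ are active at each $\gamma\in\Gamma$. Let $\lambda_\gamma$ be their average. Comparing neighboring lines in $P_a$ and $P_s$ shows that

$$
f_0(x)-\lambda_\gamma(x)\ge H(x-\gamma),
$$

with equality on $\gamma+\mathcal B$. Also $H\ge s^2\ge\eta$ outside the interior of $\mathcal B$. Therefore, for any heights $\tau_\gamma\in[0,\eta]$,

$$
\max\Big\{f_0(x),\ \max_\gamma\{\lambda_\gamma(x)+\tau_\gamma\}\Big\}=f_0(x)+\sum_\gamma\{\tau_\gamma-H(x-\gamma)\}_+. \tag{13}
$$

Substitute $x=Oz-b$, where $O$ is orthogonal and $b\in\mathcal B$. Then $\|x\|\le2\sqrt q$. In this ball only $CJ$ of the affine functions in (13) matter, and they are bounded by $C$. For a large constant $K_0$ there are at most $K+1$ of them. So (11) applies, after repeating a piece of $f_0$ if necessary.

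The expression inside the absolute value in (11) is now a constant plus a sum of functions of the separate heights $\tau_\gamma$. The sum of the oscillations of these functions is thus at most $CM\Delta$. Take the second difference of each at $0,\eta/2,\eta$, which removes $\Lambda_0$. With $\phi=(\eta-H)_+-2(\eta/2-H)_+$, we obtain

$$
\sum_{\gamma\in\Gamma}\Big|\sum_z\zeta_z\phi(Oz-b-\gamma)\Big|\le CM\Delta.
$$

Integrating over $b\in\mathcal B$ gives

$$
\int_{\mathbb R^q}\Big|\sum_z\zeta_z\phi(Oz-b)\Big|\,db\le CM\Delta/J. \tag{14}
$$

**Step 4: filtering.** Write $\phi(x)=\eta\Phi(Dx)$ with $D=\operatorname{diag}(1/h,1/s,\dots,1/s)$. Then $0\le\Phi\le1/2$, and $\Phi$ is supported in $[-1,1]^q$. Moreover, $\Phi(y)=\min\{|y_1|,1-|y_1|\}$ on $[-1,1]\times[-\frac12,\frac12]^{q-1}$. Hence $\int\Phi\ge1/2$, and $|\hat\Phi(\omega)|\ge\frac12\cos1$ for $\|\omega\|_1\le1$.

Fix a nonzero real Schwartz function $\chi$ whose Fourier transform is supported in $\{\|\omega\|_1\le1,\ |\omega_1|\ge1/2\}$. Put $\Psi=\Phi*\chi$ and $\psi(x)=\Psi(Dx)$. Uniformly in the parameters,

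$$
\|\Psi\|_2\ge c,\qquad|\hat\Psi|\le C,\qquad|\Psi(y)|\le C(1+\|y\|)^{-q-1}.
$$

Choose a constant $C_2$ with $\int_{\|y\|\le C_2}\Psi^2\ge c$, and let $W$ be the centered ball of radius $C_2+\sqrt q$. With $O$ Haar distributed, define a seminorm on $\mathbb R^{\mathcal Z}$ by

$$
Z(u)=\mathbb E_O\int_W\Big|\sum_zu_z\psi(Oz-b)\Big|\,db.
$$

Young's convolution inequality and (14) give

$$
Z(\zeta)\le CM\Delta/(J\eta). \tag{15}
$$

**Step 5: two estimates for $Z$.** Put $V_0=Mhs^{q-1}$. We claim that, for all $u$ and for independent uniform signs $\sigma$,

$$
Z(u)\le C\sqrt{V_0/M}\,\|u\|,\qquad\mathbb EZ(\sigma)\ge c_1\sqrt{V_0}. \tag{16}
$$

For the first bound, note that $|\hat\psi|\le Chs^{q-1}$. The support of $\hat\psi$ lies in $\|\omega\|\le1/h$ and within angle $Ch/s$ of the first coordinate axis. A random rotation of a fixed vector falls in this support with probability at most $C(h/s)^{q-1}$. The Cauchy–Schwarz inequality, Plancherel's theorem and (12) give

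$$
Z(u)^2\le C(hs^{q-1})^2(h/s)^{q-1}h^{-q}\|u\|^2=Chs^{q-1}\|u\|^2.
$$

For the second bound, put $V(O,b)=\sum_z\psi(Oz-b)^2$. Moving $z$ within a grid cell changes $D(Oz-b)$ by at most $\sqrt q$. Comparison with an integral therefore gives

$$
V\le Ch^{-q}\int(1+\|Dx\|)^{-2q-2}dx\le CV_0.
$$

The choice of $W$ gives $\int_WV\,db\ge cV_0$. By Khintchine's inequality,

$$
\mathbb E_\sigma\Big|\sum_z\sigma_z\psi(Oz-b)\Big|\ge c\sqrt V\ge cV/\sqrt{V_0}.
$$

Integrating proves (16).

**Step 6: one dataset defeats every subsample.** Talagrand's inequality states that a convex $L$-Lipschitz function $F$ of independent signs satisfies $\mathbb P(|F-\mathbb EF|\ge t)\le Ce^{-ct^2/L^2}$, with absolute constants [Ledoux, 2001, Chapter 4]. For fixed $u$, symmetry and the triangle inequality give $\mathbb EZ(\sigma-u)\ge\mathbb EZ(\sigma)$. So (16) yields

$$
\mathbb P\{Z(\sigma-u)\le c_1\sqrt{V_0}/2\}\le Ce^{-cM}. \tag{17}
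$$

We have $\zeta=\sigma-u$, where $u=v-2\cdot\mathbf 1$ lies in one of $\binom Mn$ fixed affine spaces of dimension $n$. If $Z(\zeta)\le c_1\sqrt{V_0}/4$, then $Z(u)\le C\sqrt{V_0}$ by (16). In each affine space, the usual volume argument covers $\{Z(u)\le C\sqrt{V_0}\}$ by $C^n$ balls of $Z$-radius $c_1\sqrt{V_0}/4$. Applying (17) to their centers, the probability that some $w$ has $Z(\zeta)\le c_1\sqrt{V_0}/4$ is at most

$$
(CM/n)^ne^{-cM}.
$$

The constants here do not depend on $C_1$, so this is less than one for large $C_1$. Fix signs $\sigma$ outside that event. By (15) and $V_0=Mh^2/(J\eta)$, every $w$ and $\Lambda$ satisfy

$$
\Delta\ge cJ\eta\sqrt{V_0}/M=ch\sqrt{J\eta/M}.
$$

As in (10), the right side has order $r(M,J)\asymp r(n,K)$. ∎

### A.7 Proof of Proposition 2

The assumption gives $\|u_i\|_\infty\le L_0$. By (4), write $1=u_i^{\mathrm T}a_*$ and $x_i^{\mathrm T}(\beta_k-\beta_0)=u_i^{\mathrm T}a_k$, with $\|a_*\|_\infty\le1$ and $\|a_k\|_\infty\le B$. Linear terms are preserved, so one round changes $A_w(\beta)$ by $\sum_i\xi_iF(v_i)$, where

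$$
F(v)=(v^{\mathrm T}a_*)\log\Big\{\frac1{K+1}\sum_k\exp\Big(\frac{v^{\mathrm T}a_k}{v^{\mathrm T}a_*}\Big)\Big\}.
$$

The points $v_i$ lie in the convex part of the facet where $v^{\mathrm T}a_*\ge1/L_0$. The derivatives of a log-sum-exp function are cumulants of a distribution on the bounded vectors $a_k$. Hence the derivatives of $F$ of order $\kappa+1$ are bounded on that set, independently of $K$.

Taylor's theorem gives $|\nu_S^{\mathrm T}F|\le C'h^{\kappa+1}$, so $F^{\mathrm T}\Sigma F\le C'Mh^{2\kappa+2}$. By the deterministic bound in Lemma 2, the round changes $A_w(\beta)$ by at most $C'm^{1/2-(\kappa+1)/q}$, uniformly over the permitted $\beta$. The exponent is negative because $\kappa\ge q$. Summing with (8), and then applying (5) and Proposition 1, completes the proof. ∎

## References

Nikhil Bansal. Constructive algorithms for discrepancy minimization. In *FOCS*, 2010.

József Beck and William W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

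Jean Bourgain, Joram Lindenstrauss, and Vitali Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

Anirban Dasgupta, Petros Drineas, Boulos Harb, Ravi Kumar, and Michael W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38(5):2060–2078, 2009.

Jean-Claude Deville and Yves Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91(4):893–912, 2004.

Richard M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

Lei Han, Kean Ming Tan, Ting Yang, and Tong Zhang. Local uncertainty sampling for large-scale multiclass logistic regression. *Annals of Statistics*, 48(3):1770–1788, 2020.

Jonathan Huggins, Ryan P. Adams, and Tamara Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *NeurIPS*, 2017.

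Arun Jambulapati, James R. Lee, Yang P. Liu, and Aaron Sidford. Sparsifying sums of norms. In *FOCS*, 2023.

Carsten Katscher, Erich Novak, and Knut Petras. Quadrature formulas for multivariate convex functions. *Journal of Complexity*, 12:5–16, 1996.

Michel Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

Yi Li, Honghao Lin, and David P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023.

Shachar Lovett and Raghu Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

Jiří Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

George J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

Alexander Munteanu, Chris Schwiegelshohn, Christian Sohler, and David P. Woodruff. On coresets for logistic regression. In *NeurIPS*, 2018.

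Jonathan W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

HaiYing Wang and Jae Kwang Kim. Maximum sampled conditional likelihood for informative subsampling. *Journal of Machine Learning Research*, 23, 2022.

HaiYing Wang, Rong Zhu, and Ping Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113(522):829–844, 2018.

Yaqiong Yao and HaiYing Wang. Optimal subsampling for softmax regression. *Statistical Papers*, 60(2):585–599, 2019.

Yaqiong Yao, Jiahui Zou, and HaiYing Wang. Model constraints independent optimal subsampling probabilities for softmax regression. *Journal of Statistical Planning and Inference*, 225:188–201, 2023.
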